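# A Short Convergence Proof for Nested Natural Actor-Critic in Zero-Sum Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum linear-quadratic (LQ) games are a basic model of risk-sensitive and robust adversarial reinforcement learning. Zhang, Yang and Wang (2021) proved that a nested natural actor-critic algorithm converges in such games, linearly in its inner loop and sublinearly in its outer loop. We give a short, self-contained proof of their theorem for the same algorithm. Both loops are analyzed with one matrix identity on one compact set, and the critic with one martingale decomposition. No Riccati perturbation theory, mixing coefficients or truncation is needed, and the critic is shown to require fewer samples. A separate argument shows that the projection in the outer loop creates no spurious stationary points, so that the last iterate converges to the Nash equilibrium at a linear rate.

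## 1 Introduction

An agent that must guard against unfavorable outcomes can be trained against an adversary who perturbs its dynamics. With linear dynamics and quadratic costs, this leads to a zero-sum LQ game, whose Nash equilibrium (NE) gives a robust controller. The objective is neither convex in the agent's policy nor concave in the adversary's, and an inaccurate update can destabilize the system.

Zhang, Yang and Wang (2021), hereafter [ZYW], proposed a nested natural actor-critic algorithm for this game. An inner loop approximates the agent's best response, an outer loop takes projected natural gradient steps for the adversary, and a gradient temporal-difference (GTD) critic estimates the gradients from trajectories. Their proof is long, and each of its three parts imports a substantial result. The inner loop uses perturbation bounds of Fazel et al. (2018), the outer loop uses Riccati perturbation bounds of Zhang et al. (2019), and the critic uses a saddle-point theorem of Wang et al. (2017) for mixing data. We show that none of these is needed.

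**Main Contribution.** We prove the main theorem of [ZYW] (their Theorem 5.3, restated as Theorem B.1), including the critic bound on which it depends. There are three simplifications.

- *Inner loop.* We apply the cost difference identity, in matrix form, to the step that the algorithm actually takes. One inequality then gives both stability and descent, with no comparison to an exact step.
- *Outer loop.* The same identity contains a positive term that is quadratic in the change of the best response. Keeping this term absorbs every error caused by that change. We never need the best response to be continuous.
- *Critic.* We bound moments instead of tails. The unbounded features then need no truncation, and the temporal dependence is removed by a summation by parts.

Beyond elementary facts, we use only Lyapunov's stability criterion and Burkholder's inequality.

[ZYW] measure convergence to the NE by a projected gradient, which could in principle vanish at a boundary point other than the NE. We rule this out and obtain linear convergence of the last iterate. This addition (Lemmas A.5 and A.6) is not used in the proof of the original bounds.

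**Related Work.** The cost difference identity and gradient dominance for the LQ regulator are due to Fazel et al. (2018). Using the current value matrix as a Lyapunov function for the next policy goes back to Hewer (1971), and compact sublevel sets are used by Bu et al. (2019a). The algorithm of [ZYW] extends the single-agent actor-critic of Yang et al. (2019). Closest to our inner loop is Ju et al. (2022), who observed that only the square of the critic's error matters. We use their observation. Their proof still passes through the exact step and a perturbation lemma, and their critic is a different algorithm.

For LQ games, Zhang et al. (2019) introduced the projected outer update and analyzed it with exact gradients, and Bu et al. (2019b) studied a version without projection. Global linear rates are known for other nested schemes, namely dual-loop policy optimization (Cui et al., 2022) and a finite-horizon method (Wu et al., 2025). We know of no such rate for the projected update, and of no other proof of the theorem of [ZYW]. Our treatment of projected steps follows the standard arguments of Ghadimi et al. (2016) and Karimi et al. (2016).

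The saddle-point view of GTD is from Liu et al. (2015). Our martingale decomposition is the classical Poisson equation method (Gordin, 1969; Benveniste et al., 1990); see Haque and Maguluri (2024) for recent work on unbounded Markovian noise. The invertibility argument for the critic adapts one of Tsitsiklis and Van Roy (1999).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The matrix $(X;Y)$ is $X$ stacked above $Y$. The map svec is the isometric vectorization of symmetric matrices, with inverse smat. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the data fixed in §§2–4, that is, the game, the noise laws, $\kappa$, $f_0$ and the critic's projection sets. They do not depend on the current policy, the stepsizes, the accuracy or the iteration counts. The symbol $\lesssim_p$ also allows dependence on $p$.

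## 2 Background

This section recalls the game and the matrices that describe a policy. See [ZYW, §2] for the connection with risk-sensitive and robust learning.

### 2.1 Zero-Sum LQ Game

The state $x\in\mathbb R^d$, the agent's action $u\in\mathbb R^{m_1}$ and the adversary's action $v\in\mathbb R^{m_2}$ form the vector $z=(x;u;v)$. The dynamics and cost are
$$x_{t+1}=Ax_t+Bu_t+Cv_t+e_t,\qquad c(z)=x^\top Qx+u^\top Ru-v^\top Sv,$$
where $Q,R,S\succ0$ and the $e_t\sim N(0,\Psi)$ are independent. The initial state has a law $\mathcal D_0$ with finite moments of all orders. The agent minimizes the long-run average cost, and the adversary maximizes it. We set $G=(B\ \ C)$ and $\bar R=\mathrm{diag}(R,-S)$.

### 2.2 Gaussian Policies

A pair $\Theta=(K;L)$ defines the policy
$$u_t=-Kx_t+\sigma_1\eta^1_t,\qquad v_t=-Lx_t+\sigma_2\eta_t^2,$$
with independent standard Gaussian $\eta_t^1,\eta_t^2$ and fixed $\sigma_1,\sigma_2>0$. The closed-loop noise has covariance $\Psi_\sigma=\Psi+\sigma_1^2BB^\top+\sigma_2^2CC^\top$, and we assume $\mu=\lambda_{\min}(\Psi_\sigma)>0$.

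Put $A_\Theta=A-G\Theta$ and $Q_\Theta=Q+\Theta^\top\bar R\Theta$. The pair $\Theta$ is *stable* if $\rho(A_\Theta)<1$. *Lyapunov's criterion* states that this holds whenever $P-A_\Theta^\top PA_\Theta\succ0$ for some $P\succ0$. For stable $\Theta$, the linear equations
$$P_\Theta=Q_\Theta+A_\Theta^\top P_\Theta A_\Theta,\qquad \Sigma_\Theta=\Psi_\sigma+A_\Theta\Sigma_\Theta A_\Theta^\top\tag{2.1}$$
have unique solutions, and $N(0,\Sigma_\Theta)$ is the stationary law of the state. The average cost is therefore
$$J(\Theta)=f(\Theta)+\sigma_1^2\,\mathrm{Tr}R-\sigma_2^2\,\mathrm{Tr}S,\qquad f(\Theta)=\mathrm{Tr}(Q_\Theta\Sigma_\Theta)=\mathrm{Tr}(P_\Theta\Psi_\sigma).$$
Since $J-f$ is constant, we work with $f$. Finally, define
$$\Lambda_\Theta=\mathrm{diag}(Q,\bar R)+(A\ \ G)^\top P_\Theta(A\ \ G),\qquad M_\Theta=\bar R+G^\top P_\Theta G,$$
$$\Gamma_\Theta=(E_\Theta;F_\Theta)=\bar R\Theta-G^\top P_\Theta A_\Theta .$$
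Up to scalar factors, $E_\Theta$ and $F_\Theta$ are the natural gradients in $K$ and $L$. In terms of the $3\times3$ blocks of $\Lambda=\Lambda_\Theta$,
$$E_\Theta=\Lambda^{22}K+\Lambda^{23}L-\Lambda^{21},\qquad F_\Theta=\Lambda^{32}K+\Lambda^{33}L-\Lambda^{31}.\tag{2.2}$$

## 3 Nested Natural Actor-Critic

We now state the algorithm of [ZYW]. The following assumption combines their Assumptions 4.1 and 4.3, without the uniqueness of $P^*$.

**Assumption 3.1.** The Riccati equation
$$P=Q+A^\top PA-A^\top PG(\bar R+G^\top PG)^{-1}G^\top PA$$
has a solution $P^*\succ0$ with $S-C^\top P^*C\succ0$. The NE $\Theta^*=(K^*;L^*)=(\bar R+G^\top P^*G)^{-1}G^\top P^*A$ is stable, and for some $\kappa>0$,
$$L^*\in\mathcal L=\{L: Q-L^\top SL\succeq\kappa I\}.$$

Substitution gives $P_{\Theta^*}=P^*$ and $\Gamma_{\Theta^*}=0$. The set $\mathcal L$ is convex and compact.

For $L\in\mathcal L$, let $K(L)$ minimize $f(\cdot,L)$ over the $K$ for which $(K;L)$ is stable. Lemma A.3 shows that it exists and is unique. We write $f^*(L)$, $J^*(L)$, $F_L$ and $\Sigma_L$ for the values of $f,J,F,\Sigma$ at $(K(L);L)$. Define
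$$\langle X,Y\rangle_L=\mathrm{Tr}(X\Sigma_LY^\top),$$
with norm $\|\cdot\|_L$, and let $\Pi^L_{\mathcal L}$ be the projection onto $\mathcal L$ in this norm. As in [ZYW], this projection is taken to be exact. The projected gradient for a stepsize $\iota$ is
$$\widetilde F_L=\iota^{-1}\big(\Pi_{\mathcal L}^L\{L+\iota F_L\}-L\big).$$

**Algorithm 1 (actor).** Start from $L^0\in\mathcal L$. For $n=0,\dots,\mathcal N$:

1. Set $K_0^n=K_0(L^n)$, where $K_0(\cdot)$ is a given initialization.
2. For $t=0,\dots,\mathcal T-1$, run the critic at $(K^n_t;L^n)$ for $T^{\mathrm{in}}$ steps. Form $\widehat E$ from its output by (2.2), and set $K^n_{t+1}=K^n_t-\gamma\widehat E$.
3. Set $K^n=K^n_{\mathcal T}$ and run the critic at $(K^n;L^n)$ for $T^{\mathrm{out}}$ steps. Form $\widehat F_n$ by (2.2), and set $L^{n+1}=\Pi_{\mathcal L}^{L^n}\{L^n+\iota\widehat F_n\}$.

The critic estimates $\beta^*=(J(\Theta);\mathrm{svec}\,\Lambda_\Theta)$. Its variable $\theta=(\beta;w)$ consists of a primal vector $\beta=(\beta^1;\beta^2)$ and a dual vector $w=(w^1;w^2)$, both shaped like $\beta^*$. It is confined to
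$$\mathcal X=\big\{\theta:\ j_-\le\beta^1\le j_+,\ \ \|\beta^2\|\le R_B,\ \ |w^1|\le j_+-j_-,\ \ \|w^2\|\le R_W\big\}.$$
We allow any $j_-,j_+,R_B,R_W$ that are continuous in $\Theta$ and satisfy $j_-\le J(\Theta)\le j_+$, $R_B\ge\|\Lambda_\Theta\|_{\mathrm F}$ and $R_W>0$. This covers the sets (D.7)–(D.10) of [ZYW], where the interval has endpoints $0$ and $J(\Theta)$.

**Algorithm 2 (GTD critic).** Draw a fresh trajectory $z_0,\dots,z_T$ under $\Theta$, with $x_0\sim\mathcal D_0$. Let $\phi_t=\mathrm{svec}(z_tz_t^\top)$ and
$$H_t=\begin{pmatrix}1&0\\ \phi_{t-1}&\phi_{t-1}(\phi_{t-1}-\phi_t)^\top\end{pmatrix},\quad b_t=c(z_{t-1})\begin{pmatrix}1\\ \phi_{t-1}\end{pmatrix},\quad g_t(\theta)=\begin{pmatrix}H_t^\top w\\ w-H_t\beta+b_t\end{pmatrix}.$$
Fix $\theta_0\in\mathcal X$. With $\alpha_t=t^{-1/2}$ and the Euclidean projection $\Pi_{\mathcal X}$, iterate
$$\theta_t=\Pi_{\mathcal X}\{\theta_{t-1}-\alpha_tg_t(\theta_{t-1})\},\qquad t=1,\dots,T.$$
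Output $\widehat\Lambda=\mathrm{smat}(\widehat\beta^2)$, where $\widehat\beta=\sum_t\alpha_t\beta_t/\sum_t\alpha_t$.

## 4 Main Results

We state the condition on the initialization, then the guarantee for the critic, and then the main theorem.

**Assumption 4.1.** The pair $(K_0(L);L)$ is stable for every $L\in\mathcal L$, and $f_0=\sup_{L\in\mathcal L}f(K_0(L),L)<\infty$.

The analysis takes place on the set
$$\mathcal K=\{\Theta=(K;L)\text{ stable}:\ L\in\mathcal L,\ f(\Theta)\le3f_0/2\}.$$

**Theorem 4.2 (Convergence of the Critic).** For $\Theta\in\mathcal K$, $p\ge2$ and $T\ge2$, the output of Algorithm 2 satisfies
$$\big(\mathbb E\|\widehat\Lambda-\Lambda_\Theta\|_{\mathrm F}^{2p}\big)^{1/p}\lesssim_p\frac{\log T}{\sqrt T}.$$
Consequently, for every $a>2$ and $q\ge1$ there is a constant $c_{a,q}$ such that, for all $\Theta\in\mathcal K$, $\delta\in(0,1)$ and $T\ge c_{a,q}\delta^{-a}$,
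$$\mathbb P\big(\|\widehat\Lambda-\Lambda_\Theta\|_{\mathrm F}^2>\delta\big)\le\delta^q.$$

*Proof.* Given in §B. □

Below, $\Omega(\cdot)$ means at least a sufficiently large multiple, where the multiple does not depend on $\varepsilon$. The loop lengths $\mathcal T$ and $\mathcal N$ are at most a fixed polynomial in $1/\varepsilon$.

**Theorem 4.3 (Global Convergence of Algorithm 1).** Let Assumptions 3.1 and 4.1 hold, and fix $a>2$ and
$$0<\gamma\le\big(\|R\|+\|B\|^2f_0/\mu\big)^{-1}.\tag{4.1}$$
There is $\bar\iota>0$ such that, for each fixed $\iota\in(0,\bar\iota]$ and all $\varepsilon\in(0,1/2]$, each of the following conclusions holds, with all iterates stable, with probability at least $1-\varepsilon^{10}$.

(i) Consider one inner loop, run at any $L^n\in\mathcal L$. If $\mathcal T=\Omega(\log(1/\varepsilon))$ and $T^{\mathrm{in}}=\Omega(\varepsilon^{-a})$, then
$$J(K^n_{\mathcal T},L^n)-J^*(L^n)\le\varepsilon.$$

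(ii) If $\mathcal T=\Omega(\log(1/\varepsilon))$, $T^{\mathrm{in}},T^{\mathrm{out}}=\Omega(\varepsilon^{-2a})$ and $\mathcal N=\Omega(\varepsilon^{-2})$, then
$$\frac1{\mathcal N}\sum_{n=1}^{\mathcal N}\|\widetilde F_{L^n}\|_{\mathrm F}\le\varepsilon.$$
The same bound holds if $\widehat F_n$ replaces $F_{L^n}$ in the definition of $\widetilde F_{L^n}$.

(iii) If $\mathcal T,T^{\mathrm{in}},T^{\mathrm{out}}$ are as in (ii) and $\mathcal N=\Omega(\log(1/\varepsilon))$, then
$$\|(K^{\mathcal N};L^{\mathcal N})-(K^*;L^*)\|_{\mathrm F}\le\varepsilon.$$

*Proof.* Given in §A. □

Parts (i) and (ii) with $a=5$ are the theorem of [ZYW], with their critic lengths $\varepsilon^{-5}$ and $\varepsilon^{-10}$. They define $\widetilde F_L$ once with the estimated gradient and once with the exact one, and (ii) covers both. The proof of (i) also applies with $\mathcal L$ replaced by $\{L^n\}$, so for that part one may take $f_0=f(K_0(L^n),L^n)$.

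**Remark 4.4 (Reading of the original statement).**

(a) The stepsize bound in [ZYW] is printed with $\mu$ where its derivation gives $1/\mu$, and (4.1) corrects this. The correction is necessary. Take the scalar game $A=C=0$, $B=Q=R=S=1$, with $L=0$ and $K_0=0.9$. For small noise the printed bound allows $\gamma=1/2$, while $E>9$, so the first step destabilizes the system.

(b) [ZYW] define $\mathcal L$ with $\sigma_{\min}$. We read it as the smallest eigenvalue, as in Zhang et al. (2019), whose lemmas on $\mathcal L$ they use.

(c) We have made explicit some conditions that their proof uses tacitly. These are nondegenerate noise, moments of the initial state, a polynomial number of critic calls for the union bound, and $f_0<\infty$ so that one $\gamma$ serves every $L$.

(d) As in their main theorem, the constants in $\Omega(\cdot)$ are unspecified. Some of ours come from compactness, and we do not track the parameter dependence displayed in their auxiliary results.

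## 5 Conclusion

The convergence of nested natural actor-critic in LQ games follows from the cost difference identity, the compactness of a sublevel set, and a moment bound for the critic. With one further argument about the feasible set, the same analysis shows that the algorithm comes within distance $\varepsilon$ of the NE using $O(\log^2(1/\varepsilon))$ critic calls.

## References

Başar, T. and Bernhard, P. (2008). *H-infinity Optimal Control and Related Minimax Design Problems*. Birkhäuser.

Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bu, J., Mesbahi, A., Fazel, M. and Mesbahi, M. (2019a). LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921.

Bu, J., Ratliff, L. J. and Mesbahi, M. (2019b). Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.

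Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, **1** 19–42.

Cui, L., Başar, T. and Jiang, Z.-P. (2022). Robust reinforcement learning for risk-sensitive linear quadratic Gaussian control. arXiv:2212.02072.

Fazel, M., Ge, R., Kakade, S. M. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. In *International Conference on Machine Learning*.

Ghadimi, S., Lan, G. and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, **155** 267–305.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, **188** 739–741.

Haque, S. U. and Maguluri, S. T. (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704.

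Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, **16** 382–384.

Ju, C., Kotsalis, G. and Lan, G. (2022). A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. arXiv:2212.00084.

Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S. and Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. In *Conference on Uncertainty in Artificial Intelligence*.

Tsitsiklis, J. N. and Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica*, **35** 1799–1808.

Wang, Y., Chen, W., Liu, Y., Ma, Z.-M. and Liu, T.-Y. (2017). Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. In *Advances in Neural Information Processing Systems*.

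Wu, J., Barakat, A., Fatkhullin, I. and He, N. (2025). Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. *SIAM Journal on Control and Optimization*, **63** 3244–3271.

Yang, Z., Chen, Y., Hong, M. and Wang, Z. (2019). Provably global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost. In *Advances in Neural Information Processing Systems*.

Zhang, K., Yang, Z. and Başar, T. (2019). Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. In *Advances in Neural Information Processing Systems*.

[ZYW] Zhang, Y., Yang, Z. and Wang, Z. (2021). Provably efficient actor-critic for risk-sensitive and robust adversarial RL: A linear-quadratic case. In *International Conference on Artificial Intelligence and Statistics*, PMLR 130.

## A Proof of the Main Results

We prove Theorem 4.3. After three basic lemmas, we analyze both loops under the hypothesis that the critic is accurate, and we bound the probability of that hypothesis at the end. The lemmas are proved in §C.

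For stable $\Theta$ with $L\in\mathcal L$, equation (2.1) and the two formulas for $f$ give
$$\kappa I+K^\top RK\preceq Q_\Theta\preceq P_\Theta\preceq\frac{f(\Theta)}\mu I,\qquad\Sigma_\Theta\succeq\mu I,\qquad\mathrm{Tr}\,\Sigma_\Theta\le\frac{f(\Theta)}\kappa.\tag{A.1}$$

**Lemma A.1 (Compactness).** The set $\mathcal K$ is compact. On $\mathcal K$, the matrices $P_\Theta,\Sigma_\Theta,M_\Theta,\Gamma_\Theta$ are bounded and Lipschitz in $\Theta$, and $\|A_\Theta^t\|\lesssim\varrho^t$ for a constant $\varrho\in(0,1)$.

**Lemma A.2 (Cost Difference).** Let $\Theta$ be stable and let $\Theta'=\Theta+\Delta$ be arbitrary. Then
$$\mathcal A:=\Delta^\top\Gamma_\Theta+\Gamma_\Theta^\top\Delta+\Delta^\top M_\Theta\Delta=Q_{\Theta'}+A_{\Theta'}^\top P_\Theta A_{\Theta'}-P_\Theta.$$
If $P_\Theta\succ0$ and $\mathcal A\prec Q_{\Theta'}$, then $\Theta'$ is stable. Whenever $\Theta'$ is stable,
$$f(\Theta')-f(\Theta)=\mathrm{Tr}(\Sigma_{\Theta'}\mathcal A).$$

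**Lemma A.3 (Best Response).** For $L\in\mathcal L$, the minimizer $K(L)$ exists and is unique. The pair $(K(L);L)$ lies in $\mathcal K$, and $E$ vanishes there. For every stable $\Theta=(K;L)$,
$$\|K-K(L)\|_{\mathrm F}^2\lesssim f(\Theta)-f^*(L)\lesssim\|E_\Theta\|_{\mathrm F}^2.$$

By (A.1), the norms $\|\cdot\|_L$ are therefore equivalent to $\|\cdot\|_{\mathrm F}$, uniformly in $L\in\mathcal L$.

Say that a critic call is *accurate* if $\|\widehat\Lambda-\Lambda_\Theta\|_{\mathrm F}^2\le\delta$. Until the last step of the proof, we assume that all calls are accurate and that $\delta$ is below a sufficiently small constant.

**Convergence of the Inner Loop.** Fix $L=L^n$ and let $s_t=f(K_t^n,L)-f^*(L)$. We show by induction that, for constants $c_0,c_1>0$,
$$(K^n_t;L)\in\mathcal K\qquad\text{and}\qquad s_t\le(1-c_0\gamma)^ts_0+c_1\delta.\tag{A.2}$$

The case $t=0$ is clear. Suppose (A.2) holds at $t$, and let $\Theta$ and $\Theta'$ be the current and next pairs. Write $E=E_\Theta$ and $\widehat E=E+\Xi$, so that $\|\Xi\|^2\lesssim\delta$ by (2.2). By (A.1) and (4.1), we have $\gamma\|R+B^\top P_\Theta B\|\le3/2$. Lemma A.2 with $\Delta=(-\gamma\widehat E;0)$ gives
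$$\mathcal A\preceq\gamma\Big(\tfrac32\widehat E^\top\widehat E-\widehat E^\top E-E^\top\widehat E\Big)\preceq\gamma\Big(\tfrac52\,\Xi^\top\Xi-\tfrac14E^\top E\Big),\tag{A.3}$$
because the last two expressions differ by $\gamma(E/2-\Xi)^\top(E/2-\Xi)$.

Since $\gamma\le1/\|R\|$ and $\delta$ is small, (A.3) implies $\mathcal A\preceq(\kappa/2)I\prec Q_{\Theta'}$. Hence $\Theta'$ is stable, and
$$f(\Theta')-f(\Theta)\le(\kappa/2)\,\mathrm{Tr}\,\Sigma_{\Theta'}\le f(\Theta')/2.$$
Thus $f(\Theta')\le3f_0$ and $\mathrm{Tr}\,\Sigma_{\Theta'}\lesssim1$. Using (A.3) again, followed by Lemma A.3, we get
$$s_{t+1}\le s_t-\frac{\gamma\mu}4\|E\|_{\mathrm F}^2+O(\gamma\delta)\le(1-c_0\gamma)s_t+c_0c_1\gamma\delta.$$
This fixes $c_0$ and $c_1$, where we take $c_0\le\|R\|$ so that $c_0\gamma\le1$. The bound in (A.2) follows at $t+1$. It gives $f(\Theta')\le f_0+c_1\delta\le3f_0/2$, so $\Theta'\in\mathcal K$ and the induction is complete.

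**Convergence of the Outer Loop.** Put $\eta=e^{-c_0\gamma\mathcal T}+\delta$. By (A.2) and Lemma A.3, we have $\|K^n-K(L^n)\|_{\mathrm F}^2\lesssim\eta$. Since $F$ is Lipschitz on $\mathcal K$ and the outer calls are accurate,
$$\zeta^2:=\max_n\|\widehat F_n-F_{L^n}\|_{L^n}^2\lesssim\eta.$$
We need only the following one-sided bound on $f^*$.

**Lemma A.4 (One-Sided Smoothness).** There is a constant $c_2>0$ such that, for all $L,L'\in\mathcal L$,
$$f^*(L')\ge f^*(L)+2\langle F_L,L'-L\rangle_L-c_2\|L'-L\|_L^2.$$

Set $\bar\iota=\min\{1,1/(2c_2)\}$. By the definition of the projection, the step $Y_n=L^{n+1}-L^n$ maximizes
$$\psi_n(Y)=2\langle\widehat F_n,Y\rangle_{L^n}-\|Y\|_{L^n}^2/\iota$$
over the convex set $\mathcal L-L^n$, which contains $0$. The derivative of $s\mapsto\psi_n(sY_n)$ at $s=1$ is therefore nonnegative, which gives $\psi_n(Y_n)\ge\|Y_n\|_{L^n}^2/\iota$. Lemma A.4 and the inequality $2\zeta y\le2\iota\zeta^2+y^2/(2\iota)$ now yield
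$$f^*(L^{n+1})-f^*(L^n)\ge\psi_n(Y_n)-2\iota\zeta^2\ge\iota\|Y_n/\iota\|_{L^n}^2-2\iota\zeta^2.\tag{A.4}$$

The matrix $Y_n/\iota$ is the projected gradient formed with $\widehat F_n$. As the projection is nonexpansive, $\|\widetilde F_{L^n}-Y_n/\iota\|_{L^n}\le\zeta$. Summing (A.4) and using $0\le f^*\le f_0$, we obtain
$$\frac1{\mathcal N}\sum_{n=1}^{\mathcal N}\Big(\|\widetilde F_{L^n}\|_{\mathrm F}^2+\|Y_n/\iota\|_{\mathrm F}^2\Big)\lesssim\frac1{\iota\mathcal N}+\eta.\tag{A.5}$$

**Convergence of the Last Iterate.** This step is needed only for part (iii). Let $h(L)=f(\Theta^*)-f^*(L)$.

**Lemma A.5 (Quadratic Gap).** For $L\in\mathcal L$,
$$\|(K(L);L)-\Theta^*\|_{\mathrm F}^2\lesssim h(L)\lesssim\|L-L^*\|_{\mathrm F}^2.$$

**Lemma A.6 (Feasible Ascent Direction).** For $L\in\mathcal L$, there is a matrix $D$ with
$$L+D\in\mathcal L,\qquad\|D\|_L\lesssim\|L-L^*\|_L,\qquad\langle F_L,D\rangle_L\gtrsim\|L-L^*\|_L^2.$$

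Take this $D$ at $L=L^n$. The two lemmas give $\langle F_L,D\rangle_L\ge c_3\max\{\|D\|_L^2,h(L)\}$ for a constant $c_3\in(0,1]$. The step $Y=c_3\iota D/2$ is feasible, so
$$\psi_n(Y_n)\ge\psi_n(Y)\ge2\langle F_L,Y\rangle_L-2\|Y\|_L^2/\iota-\iota\zeta^2\ge\tfrac12c_3^2\iota\,h(L)-\iota\zeta^2.$$
By (A.4), it follows that $h(L^{n+1})\le(1-c_3^2\iota/2)\,h(L^n)+3\iota\zeta^2$. Iterating, and using Lemma A.5 and the bound on $K^n-K(L^n)$, we get
$$\|(K^n;L^n)-\Theta^*\|_{\mathrm F}^2\lesssim e^{-c_3^2\iota n/2}+\eta.\tag{A.6}$$

**Choice of Parameters.** For a small constant $c_4\in(0,1)$, take $\delta=c_4\varepsilon$ in part (i) and $\delta=c_4\varepsilon^2$ in parts (ii) and (iii). With the stated $\mathcal T$ and $\mathcal N$, part (i) follows from (A.2), part (ii) from (A.5) and the Cauchy–Schwarz inequality, and part (iii) from (A.6), provided all calls are accurate.

There are at most $\varepsilon^{-k}$ calls, for a fixed $k$. If all calls before a given one are accurate, the induction for (A.2) shows that it is made at a pair in $\mathcal K$. Apply Theorem 4.2 with $q=k+10$, conditionally on the past. With the stated critic lengths, the given call is the first inaccurate one with probability at most $\delta^q\le\varepsilon^{k+10}$. A union bound completes the proof. □

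## B Gradient Temporal-Difference

We prove Theorem 4.2. Fix $\Theta\in\mathcal K$ and let $\mathcal F_t=\sigma(z_0,\dots,z_t)$. By compactness, $\mathcal X$ is bounded and $R_W$ is bounded away from zero, uniformly in $\Theta$.

The trajectory satisfies $z_{t+1}=Uz_t+\nu_{t+1}$, where $U=(I;-\Theta)(A\ \ G)$ and the $\nu_t$ are i.i.d. centered Gaussian vectors with bounded covariance. For $k\ge1$ we have $U^k=(I;-\Theta)A_\Theta^{k-1}(A\ \ G)$, so $\|U^k\|\lesssim\varrho^k$. Hence the variables $\omega_t=1+\|z_{t-1}\|^4+\|z_t\|^4$ satisfy
$$\|\omega_t\|_{L^p}\lesssim_p1,\qquad\sup_{\theta\in\mathcal X}\|g_t(\theta)\|\lesssim\omega_t.\tag{B.1}$$

Let $\bar H,\bar b,\bar g$ be the means of $H_t,b_t,g_t$ under the stationary chain.

**Lemma B.1 (Mean Equation).** We have $\bar H\beta^*=\bar b$, and $\|\bar H\|+\|\bar H^{-1}\|\lesssim1$.

**Lemma B.2 (Noise).** Let $\xi_t$ be a fixed entry of $H_t-\bar H$ or of $b_t-\bar b$, and let $\pi$ be a monomial of degree at most two in $\theta$. Then, for $p\ge2$ and $T\ge2$,
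$$\Big\|\sum_{t=1}^T\alpha_t\pi(\theta_{t-1})\xi_t\Big\|_{L^p}\lesssim_p\log T.$$

*Proof of Theorem 4.2.* For every $\theta\in\mathcal X$, nonexpansiveness of $\Pi_{\mathcal X}$ gives
$$2\alpha_t\,g_t(\theta_{t-1})^\top(\theta_{t-1}-\theta)\le\|\theta_{t-1}-\theta\|^2-\|\theta_t-\theta\|^2+\alpha_t^2\|g_t(\theta_{t-1})\|^2.$$
Sum over $t$ and replace $g_t$ by $\bar g$ on the left. Since $g_t$ is affine, the resulting error is a linear combination of the finitely many sums in Lemma B.2, with coefficients bounded uniformly in $\theta\in\mathcal X$. Also $\sum_t\alpha_t^2\lesssim\log T$. By (B.1), there is thus a single random variable $\mathcal R$ with $\|\mathcal R\|_{L^p}\lesssim_p\log T$ such that
$$\sum_{t=1}^T\alpha_t\,\bar g(\theta_{t-1})^\top(\theta_{t-1}-\theta)\le\mathcal R\qquad\text{for all }\theta\in\mathcal X.\tag{B.2}$$

Since $\bar b=\bar H\beta^*$, we have for all $\beta,w,w'$ that
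$$\bar g(\beta;w)^\top(\beta-\beta^*;w-w')=\|w\|^2-w^\top w'+w'^\top\bar H(\beta-\beta^*)\ge w'^\top\bar H(\beta-\beta^*)-\tfrac14\|w'\|^2.$$
Let $\bar\beta=\sum_t\alpha_t\beta_{t-1}/\sum_t\alpha_t$ and $w'=\tau_0\bar H(\bar\beta-\beta^*)$. The first coordinate of $w'$ is $\tau_0(\bar\beta^1-J(\Theta))$, and $\|w'\|\lesssim\tau_0$. So $(\beta^*;w')\in\mathcal X$ for a small constant $\tau_0\in(0,1]$. Using this point in (B.2), together with $\sum_t\alpha_t\ge\sqrt T$, gives
$$\tfrac34\tau_0\|\bar H(\bar\beta-\beta^*)\|^2\le\mathcal R/\sqrt T.$$
Summation by parts gives $\|\sum_t\alpha_t(\beta_t-\beta_{t-1})\|\lesssim1$, so $\|\widehat\beta-\bar\beta\|^2\lesssim1/T$. With Lemma B.1, we conclude that $\|\widehat\beta-\beta^*\|^2\lesssim\mathcal R/\sqrt T+1/T$, which proves the moment bound.

For the tail bound, fix $s\in(1/a,1/2)$ and $p=\max\{2,q/(as-1)\}$. The moment bound is at most $c'T^{-s}$, where $c'$ may depend on $a$ and $q$. By Markov's inequality, the failure probability is at most $(c'T^{-s}/\delta)^p$. When $c_{a,q}$ is large enough, this is at most $\delta^{(as-1)p}\le\delta^q$. □

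## C Proof of Supporting Lemmas

### C.1 Proof of Lemma A.1

By (A.1), both $\Theta$ and $P_\Theta$ are bounded on $\mathcal K$. Suppose $\Theta_k\in\mathcal K$ and $\Theta_k\to\Theta$. Along a subsequence, $P_{\Theta_k}\to P\succeq\kappa I$, and $P-A_\Theta^\top PA_\Theta=Q_\Theta\succeq\kappa I$. Thus $\Theta$ is stable, $P=P_\Theta$, and $\Theta\in\mathcal K$. This proves compactness.

By Cramer's rule for (2.1), the listed matrices are smooth on the open set of stable pairs. They are therefore bounded and Lipschitz on its compact subset $\mathcal K$.

Finally, (A.1) gives $A_\Theta^\top P_\Theta A_\Theta\preceq P_\Theta-\kappa I\preceq\varrho^2P_\Theta$ with $\varrho^2=1-2\kappa\mu/(3f_0)$. Iterating yields $\kappa\|A_\Theta^t\|^2\le\varrho^{2t}\|P_\Theta\|$. □

### C.2 Proof of Lemma A.2

For the identity, substitute $\Theta'=\Theta+\Delta$ and $A_{\Theta'}=A_\Theta-G\Delta$ on the right, expand, and use (2.1). The identity says that $P_\Theta-A_{\Theta'}^\top P_\Theta A_{\Theta'}=Q_{\Theta'}-\mathcal A$, so the stability claim is Lyapunov's criterion. If $\Theta'$ is stable, then
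$$\mathrm{Tr}(\Sigma_{\Theta'}\mathcal A)=\mathrm{Tr}(Q_{\Theta'}\Sigma_{\Theta'})-\mathrm{Tr}\big(P_\Theta(\Sigma_{\Theta'}-A_{\Theta'}\Sigma_{\Theta'}A_{\Theta'}^\top)\big)=f(\Theta')-f(\Theta).\qquad\square$$

### C.3 Proof of Lemma A.3

The slice of $\mathcal K$ at $L$ is a nonempty compact sublevel set of $f(\cdot,L)$, so it contains a minimizer $K(L)$. If $E\ne0$ there, Lemma A.2 with $\Delta=(-sE;0)$ and small $s>0$ would give a smaller cost. Hence $E=0$ there.

Now apply Lemma A.2 from $(K(L);L)$ to $\Theta$. The upper left block of $M$ dominates $R$, so
$$f(\Theta)-f^*(L)\ge\mu\lambda_{\min}(R)\|K-K(L)\|_{\mathrm F}^2.$$
This also proves uniqueness. In the opposite direction, from $\Theta$ to $(K(L);L)$, completing the square gives $\mathcal A\succeq-E_\Theta^\top R^{-1}E_\Theta$. Therefore
$$f(\Theta)-f^*(L)\le\|\Sigma_L\|\,\|R^{-1}\|\,\|E_\Theta\|_{\mathrm F}^2,$$
and $\|\Sigma_L\|\le f_0/\kappa$. □

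### C.4 Proof of Lemma A.4

Let $\Theta=(K(L);L)$ and $\Theta+\Delta=(K(L');L')$, both of which lie in $\mathcal K$. Put $k=\|K(L')-K(L)\|_{\mathrm F}$ and $l=\|L'-L\|_{\mathrm F}$. Since $E_\Theta=0$, Lemma A.2 gives
$$f^*(L')-f^*(L)=2\,\mathrm{Tr}\big(F_L\Sigma_{L'}(L'-L)^\top\big)+\mathrm{Tr}\big(\Sigma_{L'}\Delta^\top M_\Theta\Delta\big).$$
By Lemma A.1, we have $\|\Sigma_{L'}-\Sigma_L\|\lesssim k+l$, so the first term is at least $2\langle F_L,L'-L\rangle_L-O(kl+l^2)$. Expanding $M_\Theta$ in blocks shows that the second term is at least $\mu\lambda_{\min}(R)k^2-O(kl+l^2)$. The lemma follows, because $\mu\lambda_{\min}(R)k^2-O(kl)\ge-O(l^2)$ whatever the value of $k$. □

### C.5 Proof of Lemma B.1

In this proof the chain is stationary. Let $\Lambda=\Lambda_\Theta$. By (2.1), we have $\mathbb E[z_1^\top\Lambda z_1\mid x_1]=x_1^\top P_\Theta x_1+\text{const}$. The definition of $\Lambda$ then gives
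$$\mathbb E[z_1^\top\Lambda z_1\mid z_0]=z_0^\top\Lambda z_0-c(z_0)+\text{const}.$$
Taking expectations shows that the last constant is $J(\Theta)$. Multiplying by $\phi_0$ and taking expectations gives the second block of $\bar H\beta^*=\bar b$. The first block is $J(\Theta)=\mathbb E\,c(z_0)$.

Suppose $\bar H\beta=0$. Then $\beta^1=0$, and the quadratic form $\varphi(z)=z^\top\mathrm{smat}(\beta^2)z$ satisfies
$$0=\beta^\top\bar H\beta=\mathbb E\big[\varphi(z_0)(\varphi(z_0)-\varphi(z_1))\big]=\tfrac12\mathbb E\big[(\varphi(z_0)-\varphi(z_1))^2\big].$$
Thus $\varphi(z_0)=\varphi(z_t)$ almost surely for all $t$. Since $U^t\to0$, we get $\varphi(z_0)=\mathbb E[\varphi(z_t)\mid z_0]\to\mathbb E\,\varphi(z_0)$. The vector $z_0$ is a nondegenerate Gaussian, because $\mu,\sigma_1,\sigma_2>0$. So $\varphi$ is constant, and $\beta^2=0$.

Hence $\bar H$ is invertible. Its entries are Gaussian moments that depend continuously on $\Theta$, so $\bar H$ and $\bar H^{-1}$ are bounded on $\mathcal K$. □

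### C.6 Proof of Lemma B.2

The variable $\xi_s$ is a polynomial of degree at most four in $(z_{s-1},z_s)$, with stationary mean zero. From time $t$ on, run a stationary copy $z'$ of the chain with the same noise and with $z'_t$ independent of $\mathcal F_t$. Then $z_s-z_s'=U^{s-t}(z_t-z'_t)$. The gradient of the polynomial grows at most cubically, so comparing its values on the two chains gives
$$|\mathbb E[\xi_s\mid\mathcal F_t]|\lesssim\varrho^{s-t}(1+\|z_t\|^4)\qquad(s>t).$$
Therefore $r_t=\sum_{s>t}\mathbb E[\xi_s\mid\mathcal F_t]$ is bounded in every $L^p$, uniformly in $t$. The same holds for $m_t=\xi_t+r_t-r_{t-1}$, which satisfies $\mathbb E[m_t\mid\mathcal F_{t-1}]=0$.

The weight $y_t=\alpha_t\pi(\theta_{t-1})$ is $\mathcal F_{t-1}$-measurable. By (B.1),
$$|y_t|\lesssim\alpha_t,\qquad|y_{t+1}-y_t|\lesssim(\alpha_t-\alpha_{t+1})+\alpha_t^2\omega_t\lesssim\omega_t/t.$$
Summation by parts gives
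$$\sum_{t=1}^Ty_t\xi_t=\sum_{t=1}^Ty_tm_t+y_1r_0-y_Tr_T+\sum_{t=1}^{T-1}(y_{t+1}-y_t)r_t.$$
For martingale differences $d_t$ and $p\ge2$, Burkholder's inequality (Burkholder, 1973), followed by Minkowski's, states that
$$\Big\|\sum_td_t\Big\|_{L^p}\lesssim_p\Big\|\Big(\sum_td_t^2\Big)^{1/2}\Big\|_{L^p}\le\Big(\sum_t\|d_t\|_{L^p}^2\Big)^{1/2}.$$
So $\sum_ty_tm_t$ has $L^p$ norm $\lesssim_p\sqrt{\log T}$. By the triangle and Cauchy–Schwarz inequalities, the remaining terms have $L^p$ norm $\lesssim_p1+\sum_{t\le T}1/t\lesssim\log T$. □

This completes the proof of parts (i) and (ii) of Theorem 4.3. The last two subsections concern only part (iii).

### C.7 Proof of Lemma A.5

Apply Lemma A.2 from $\Theta^*$ to $(K^*;L)$. Here
$$\mathcal A=-(L-L^*)^\top(S-C^\top P^*C)(L-L^*)\preceq0.$$
So $(K^*;L)$ is stable, and $f(\Theta^*)-f(K^*,L)\gtrsim\|L-L^*\|_{\mathrm F}^2$. Lemma A.3 gives $f(K^*,L)-f^*(L)\gtrsim\|K^*-K(L)\|_{\mathrm F}^2$. Adding the two proves the lower bound on $h(L)$.

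From $\Theta^*$ to any $(K;L^*)$ we have $\mathcal A\succeq0$. Hence $K(L^*)=K^*$ and $F_{L^*}=0$. The upper bound is then Lemma A.4 applied at $L^*$. □

### C.8 Proof of Lemma A.6

Replace $(C,L,S)$ by $(CS^{-1/2},S^{1/2}L,I)$, keeping $\Psi_\sigma$ fixed. This preserves $P$, $\Sigma$, feasibility and the pairing $\langle F_L,D\rangle_L$, and it changes norms by constant factors. So we may assume $S=I$.

Let $\Theta=(K(L);L)$, $F=F_L$, $\Delta_L=L-L^*$ and $X=P^*-P_\Theta$. Write $A_*,M_*,P_*$ for the matrices at $\Theta^*$. Put $Q_0=Q-\kappa I$ and $\tau=\kappa/\|Q\|$, so that $(1+\tau)Q_0\preceq Q$. A matrix lies in $\mathcal L$ exactly when it equals a contraction times $Q_0^{1/2}$. We may therefore write
$$L=\ell\,Q_0^{1/2},\qquad L^*=\ell_*Q_0^{1/2},\qquad\|\ell\|,\|\ell_*\|\le1.$$

*Step 1: a contraction.* We use the completion of squares from $\mathcal H_\infty$ control (Başar and Bernhard, 2008). Let $Z=\big(-(R+B^\top P_*B)^{-1}B^\top P_*C;\ I\big)$. Then $M_*Z=(0;-W)$, where
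$$W=I-C^\top(P_*^{-1}+BR^{-1}B^\top)^{-1}C,\qquad0\prec I-C^\top P_*C\preceq W\preceq I.$$
Set $\bar C=GZ$ and $\bar A=A_*+\bar CL^*$. Given $x$ and $v$, let $y=Z(v+L^*x)$. The joint action $-\Theta^*x+y$ has the form $(u;v)$, and without noise it leads to the state $x'=\bar Ax+\bar Cv$. Since $\Gamma_{\Theta^*}=0$ and $Z^\top M_*Z=-W$,
$$c(x;u;v)+x'^\top P_*x'=x^\top P_*x+y^\top M_*y\le x^\top P_*x.$$
Hence $x'^\top P_*x'+(1+\tau)x^\top Q_0x\le x^\top P_*x+\|v\|^2$. This says that
$$\Upsilon=\begin{pmatrix}P_*^{1/2}\bar AP_*^{-1/2}&P_*^{1/2}\bar C\\ \sqrt{1+\tau}\,Q_0^{1/2}P_*^{-1/2}&0\end{pmatrix}\quad\text{satisfies}\quad\|\Upsilon\|\le1.$$

*Step 2: its transpose.* Define $V=F+W\Delta_L$ and $\widetilde V=\ell^\top F+\ell_*^\top W\Delta_L$. We claim that
$$V=\bar C^\top XA_\Theta,\qquad X=\bar A^\top XA_\Theta-Q_0^{1/2}\widetilde V.\tag{C.1}$$
For the first identity, multiply $(0;F)=\Gamma_\Theta=M_*(\Theta-\Theta^*)+G^\top XA_\Theta$ on the left by $Z^\top$. For the second, rewrite (2.1) at $\Theta$ and at $\Theta^*$, using $E_\Theta=0$ and $\Gamma_{\Theta^*}=0$, as
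$$P_\Theta=Q+\Theta^{*\top}\bar R\Theta+A_*^\top P_\Theta A_\Theta+\Delta_L^\top F,\qquad P_*=Q+\Theta^{*\top}\bar R\Theta+A_*^\top P_*A_\Theta.$$
Subtracting gives $X=A_*^\top XA_\Theta-\Delta_L^\top F$. Now substitute $A_*=\bar A-\bar CL^*$ and use the first identity.

By (C.1), the contraction $\Upsilon^\top$ maps $(P_*^{-1/2}XA_\Theta;\,-\widetilde V/\sqrt{1+\tau})$ to $(P_*^{-1/2}X;\,V)$. Also $\|P_*^{-1/2}XA_\Theta\|_L\le\|P_*^{-1/2}X\|_L$, because $A_\Theta\Sigma_LA_\Theta^\top\preceq\Sigma_L$. Therefore $(1+\tau)\|V\|_L^2\le\|\widetilde V\|_L^2$. Expanding both squares and using $\|\ell\|,\|\ell_*\|\le1$, we obtain
$$\tau\|V\|_L^2\le\|\widetilde V\|_L^2-\|V\|_L^2\le4\langle F,D_1\rangle_L,\qquad D_1:=-\tfrac12(I-\ell\ell_*^\top)W\Delta_L.\tag{C.2}$$
The form of $D_1$ is suggested by the Möbius automorphisms of the matrix unit ball. Note that $\|D_1\|_L\le\|\Delta_L\|_L$.

*Step 3: $D_1$ is feasible.* We have $L+D_1=\ell'Q_0^{1/2}$, where $\ell'=\ell-\frac12(I-\ell\ell_*^\top)W(\ell-\ell_*)$. For a vector $x$, let $y=(\ell-\ell_*)x$ and $b=Wy/2$. Then $\ell'x=\ell(x+\ell_*^\top b)-b$, so
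$$\begin{aligned}\|\ell'x\|^2&\le\|x+\ell_*^\top b\|^2-2b^\top\ell(x+\ell_*^\top b)+\|b\|^2\\&\le\|x\|^2-2b^\top y+4\|b\|^2=\|x\|^2-y^\top(W-W^2)y\le\|x\|^2.\end{aligned}$$
Thus $L+D_1\in\mathcal L$.

*Step 4: choice of direction.* Let $\lambda=\lambda_{\min}(W)>0$. If $\|V\|_L\ge(\lambda/2)\|\Delta_L\|_L$, take $D=D_1$. Then (C.2) gives $\langle F,D\rangle_L\ge(\tau\lambda^2/16)\|\Delta_L\|_L^2$. Otherwise take $D=-\Delta_L$. Then $L+D=L^*\in\mathcal L$, and
$$\langle F,D\rangle_L=\langle W\Delta_L,\Delta_L\rangle_L-\langle V,\Delta_L\rangle_L\ge(\lambda/2)\|\Delta_L\|_L^2.\qquad\square$$
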